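\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\noindent {\bf Limits of greedy algorithms for the two-machine cross-docking problem with unit operations}\\
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\small {\bf Abstract.} We consider makespan minimization for unit operations on two machines, where each operation of the first machine precedes exactly $d$ operations of the second. Romanova proved that a minimum-degree greedy algorithm is optimal for $d=2$. We show that for every $d\ge2$ its worst-case ratio, with arbitrary tie-breaking, is exactly
$$\rho_d=1+\Bigl(1-\frac1d\Bigr)\prod_{i=1}^{d-1}\Bigl(1-\frac1{i(d-1)}\Bigr).$$
Thus $\rho_2=1$, $\rho_3=5/4$ and $\rho_4=37/27$. The main result is that $\rho_d$ cannot be improved by any deterministic algorithm that reads the precedence graph one operation at a time and schedules operations in the order read, up to a look-ahead of $o(n)$ of the $n$ first-machine operations. The same holds for deterministic adaptive priority algorithms that process the second-machine operations in the order received. No complexity assumption is used. We also show that a tie-breaking rule with full knowledge of the graph improves the ratio by at most $O(1/d)$.}

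\noindent {\small {\bf Keywords:} cross-docking, schedule, partial order, greedy algorithm, lower bound.}\\

\section*{Introduction}

At a cross-docking terminal, goods move from incoming trucks to outgoing orders without being put into stock. In the simplest model one crew unloads the trucks and another assembles the orders. An order has to wait for every truck that carries a part of it. This gives a two-machine flow shop with a bipartite precedence graph, denoted $F2|CD|C_{\max}$. We study the case where all operations take unit time and each truck supplies $d$ orders.

A natural dispatching rule is to take the order that waits for the fewest trucks, unload those trucks, and repeat. We determine how much this rule can lose. We then ask whether a dispatcher can do better by using the contents of the trucks already opened. For deterministic rules the answer is negative in the worst case, even with unlimited computation.

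Scheduling models for cross-docking are surveyed in \cite{boysen}. The problem $F2|CD|C_{\max}$ is strongly NP-hard even for unit operations, and any greedy schedule is within a factor 2 of the optimum \cite{chenlee,prot}. Prot and Rapine \cite{prot} study approximation by list scheduling, by decomposition into components, and through balanced subgraphs of bounded degree (we rely on the abstract of that paper). Exact algorithms for an equivalent ordering problem are given in \cite{rafiey}.

The closest work is that of Romanova \cite{rom}. She estimates the error of a static rule $Gr$, and proves that the dispatching rule above, called $PD_2$ there, is optimal for $d=2$. We find the exact worst-case ratio of this rule for every $d$, and its exact asymptotic ratio for every rational proportion of the two machine loads. We prove that these ratios are the best possible in two classes of deterministic algorithms. We know of no earlier exact ratio for $d\ge3$, and of no earlier lower bound for these classes. Our lower bounds do not apply to arbitrary polynomial algorithms or to general randomized ones.

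Adversary bounds for whole classes of greedy algorithms go back to Borodin, Nielsen and Rackoff \cite{bnr}. Besser and Poloczek \cite{bp} obtained a result of the same type as ours for matching: the minimum-degree rule is an optimal priority algorithm on graphs of maximum degree 3. Two of our tools are standard. Deleting a vertex of at most average degree is the argument used for Tur\'an numbers in \cite{kns}, and cutting a graph at every $K$-th level is Baker's technique \cite{baker}. The new ingredient is an adversary that keeps the degrees balanced while keeping the graph close to a union of bounded pieces.

\section{Problem statement}

Machine $M_1$ processes the operations $V_1=\{A_1,\ldots,A_n\}$, $n\ge1$, and machine $M_2$ processes the operations $V_2=\{B_1,\ldots,B_m\}$. Every operation takes one unit of time without interruption, and a machine handles one operation at a time. An arc $A_i\to B_j$ requires $A_i$ to finish before $B_j$ starts. There are no other arcs. As in \cite{rom}, $S_i$ is the set of successors of $A_i$ and $T_j$ is the set of predecessors of $B_j$. The least length of a feasible schedule is $C^*_{\max}$.

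Let $D_d$, $d\ge2$, be the class of instances with $|S_i|=d$ for all $i$. The \emph{worst-case ratio} of an algorithm on $D_d$ is the supremum of $C_{\max}/C^*_{\max}$, where $C_{\max}$ is the length of its schedule. Let $m'$ be the number of operations of $V_2$ that have a predecessor. None of them can start at time 0, and the last operation on $M_1$ has $d$ successors. Hence
\begin{equation}\label{lb}
C^*_{\max}\ge\max\{n+d,\ m,\ m'+1\}.
\end{equation}

The algorithm $PD_2$ of \cite{rom} can be run on any instance, so we drop the subscript.

\medskip
{\it Algorithm $PD$.} While some operation of $V_2$ is unscheduled:

{\it Step 1.} Choose an unscheduled $B_j$ with the fewest unscheduled predecessors.

{\it Step 2.} Append these predecessors to the sequence on $M_1$, and append $B_j$ to the sequence on $M_2$. Start each operation as early as possible.
\medskip

We compare $PD$ with two classes of deterministic algorithms. In both classes the algorithm knows $n$, $m$, $d$ and all in-degrees $|T_j|$ in advance. It remembers everything it has seen, and its running time is not restricted.

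A \emph{myopic algorithm with look-ahead $p$} opens the operations of $V_1$ one at a time. At each step it either names an unopened $A_i$, or names a $B_j$ that has an unopened predecessor. In the second case the unopened predecessor of least index is opened. The algorithm learns the index and the successor set of the opened operation. When everything is open, it outputs any feasible schedule in which, for every $k$, the $k$-th operation on $M_1$ is among the first $k+p$ opened. In terms of the terminal, up to $p$ inspected trucks may be kept waiting at any moment.

A \emph{priority algorithm} is an adaptive priority algorithm in the sense of \cite{bnr} whose decision is to append an operation to $M_2$. Its input items are the pairs $(B_j,T_j)$. At each step it chooses a linear order on all pairs $(B_j,T)$ with $T\subseteq V_1$. It receives the first input item in this order that it has not yet received. It outputs any feasible schedule in which $M_2$ processes the operations in the order received.

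With ties broken by index, $PD$ belongs to both classes, with $p=0$.

Section 2 gives the upper bound for $PD$. Section 3 gives the matching lower bound for both classes. Section 4 deals with tie-breaking rules that see the whole graph.

\section{Error bound for the greedy algorithm}

Fix $d\ge2$ and put
$$c_1=1,\qquad c_j=c_{j-1}\Bigl(1-\frac{d}{j(d-1)}\Bigr)\quad(j\ge2).$$
Then $1=c_1\ge c_2\ge\ldots\ge0$, and all $c_j$ are positive if $d\ge3$. For $x>0$ and $y\ge0$ let
$$L_j(x,y)=c_j(jx-y),\qquad F(x,y)=\max_{j\ge1}L_j(x,y).$$
Comparing coefficients gives $L_j-L_{j-1}=(c_{j-1}-c_j)(y-jx/d)$. So the maximum exists, and
\begin{equation}\label{arg}
F(x,y)=L_j(x,y)\quad\text{for } j=\max\{1,\lfloor dy/x\rfloor\}.
\end{equation}
The function $F$ is nonnegative and homogeneous of degree one. The function $y+F(x,y)=\max_j\{jc_jx+(1-c_j)y\}$ is at least $x$ and is nondecreasing in both variables. Define
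$$\rho_d(\lambda)=\frac{\lambda+F(1,\lambda)}{\max\{1,\lambda\}},\qquad \rho_d=\rho_d(1)=1+(d-1)c_d.$$
Thus $n+F(m,n)=\rho_d(n/m)\max\{n,m\}$, and $\rho_d(\lambda)=1$ for $\lambda\le2/d$. Since
$$1-\frac{d}{(i+1)(d-1)}=\frac{i}{i+1}\Bigl(1-\frac1{i(d-1)}\Bigr),$$
the number $\rho_d$ is the one given in the abstract.

\begin{thm}\label{upper}
On every instance of $D_d$, and for every way of breaking ties, the length $C^{PD}_{\max}$ of the schedule built by $PD$ satisfies
$$C^{PD}_{\max}\le\rho_d(n/m)\max\{n,m\}+d\qquad\text{and}\qquad C^{PD}_{\max}\le\rho_d\,C^*_{\max}.$$
\end{thm}

\noindent{\bf Proof:} Describe the state of the algorithm by the numbers $(v,e)$ of unscheduled operations in $V_2$ and in $V_1$. If an iteration ends in the state $(v,e)$, the operation chosen in it is ready by time $n-e$, and $v$ operations follow it on $M_2$. Hence $C^{PD}_{\max}$ is at most the largest value of
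\begin{equation}\label{term}
n-e+1+v
\end{equation}
over the states at the ends of the iterations.

The first $m-m'$ iterations schedule the operations without predecessors. For them (\ref{term}) is at most $m$. The state is then $(m',n)$, and $m'\ge d$. We claim that from this point $F(v-d+1,e)$ does not increase as long as $v\ge d$.

Consider an iteration from $(v,e)$ to $(v-1,e-\delta)$, where $v-1\ge d$. Exactly $de$ arcs join unscheduled operations, so Step 1 gives $\delta v\le de$. Equivalently, $d(e-\delta)\ge\delta(v-d)$. By (\ref{arg}), the maximum defining $F(v-d,e-\delta)$ is attained at some $j\ge\delta$. For this $j$,
$$F(v-d,e-\delta)=L_j(v-d+1,e)-c_j(j-\delta)\le F(v-d+1,e),$$
which proves the claim.

For $v\ge d$ the value (\ref{term}) equals $n+d+L_1(v-d+1,e)$. For $v<d$ it is at most $n+d$. Therefore
$$C^{PD}_{\max}\le\max\{m,\ d+n+F(m'-d+1,n)\}.$$
By monotonicity the right side is at most $d+n+F(m,n)$, which is the first inequality.

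Now put $Z=C^*_{\max}-d$. By (\ref{lb}), $n\le Z$ and $m'-d+1\le Z$. Hence
$$d+n+F(m'-d+1,n)\le d+Z+F(Z,Z)=d+\rho_dZ\le\rho_dC^*_{\max}.$$
Together with $m\le C^*_{\max}$ this gives the second inequality. $\bigtriangleup$

\medskip
As $\rho_2=1$, Theorem \ref{upper} contains Theorem 2 of \cite{rom}.

The static rule $Gr$ of \cite{rom} sorts $V_1$ using the out-degrees and the in-degrees of the successors. It does not attain $\rho_d$. On $t$ disjoint copies of $K_{d,d}$ all its keys are equal, so the last $t$ operations on $M_1$ may come from different copies. The length is then at least $2dt-t+1$, while $C^*_{\max}=dt+d$. So the worst-case ratio of $Gr$ on $D_d$ is at least $2-1/d>\rho_d$.

\section{Lower bound for greedy algorithms}

Throughout this section $d\ge3$. We build an instance by a game. The in-degrees are fixed in advance. They are at most $h$, and their sum is $dn$. The \emph{residual degree} $\delta(b)$ of $b\in V_2$ is initially its in-degree. A \emph{move} is a pair $(A_i,b)$ with $A_i$ unopened and $\delta(b)>0$. The adversary answers with a set $S_i\ni b$ of $d$ operations of positive residual degree. Then $A_i$ becomes open, and $\delta$ decreases by one on $S_i$. At all times $\sum_b\delta(b)$ is $d$ times the number of unopened operations.

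For illustration, let $d=3$, $n=m$, and let all in-degrees be 3. The adversary fills the free places of each $S_i$ with operations of residual degree 3. After its first iteration, $PD$ then spends two operations of $M_1$ on each operation of $M_2$, and four residual degrees drop from 3 to 2. This lasts about $m/4$ iterations. At time about $m/2$, some $3m/4$ operations are still not ready, so the length is at least about $5m/4$.

The difficulty is to keep $C^*_{\max}$ close to $\max\{n,m\}$ whatever moves are made. For this the adversary maintains a partition of $V_2$ into \emph{cells}. A set $S_i$ is \emph{split} if it does not lie in one cell. Sets are counted with multiplicity, once for each $A_i$. We need two lemmas.

\begin{lemma}\label{cells}
Suppose that every cell has at most $s$ operations, at most $z$ sets are split, and every cell $P$ contains at most $\lambda|P|$ of the sets $S_i$. Then $C^*_{\max}\le\max\{1,\lambda\}\,m+z+s$.
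\end{lemma}

\noindent{\bf Proof:} Let the cells be $P_1,\ldots,P_l$. On $M_1$ process first the operations with split sets, and then the others cell by cell. On $M_2$ process the cells in the same order. All of $P_k$ is ready by time $z+\lambda(|P_1|+\ldots+|P_k|)$. So the length is at most
$$\max_k\bigl\{z+\lambda(|P_1|+\ldots+|P_k|)+|P_k|+\ldots+|P_l|\bigr\}\le z+\max\{1,\lambda\}\,m+s.\quad\bigtriangleup$$

\medskip
Let $K\ge2$ be an integer and $\varepsilon=1/K$. For a given level $j\ge2$, call $b\in V_2$ \emph{heavy} if $\delta(b)\ge j$. The set of heavy operations can only shrink.

\begin{lemma}\label{round}
For every integer $s\ge1$ there are $s'$ and $m_0$, depending only on $s,d,h,K$, with the following property. Let $m\ge m_0$, let every cell have at most $s$ operations, and let there be $H\ge\varepsilon m$ heavy operations. Then against any moves the adversary can play a finite \emph{round} such that:

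(a) each move $(A_i,b)$ is answered by $b$ and $d-1$ other operations that are heavy at that moment;

(b) at most $3H/4$ operations are heavy at the end of the round;

(c) the cells can then be merged into cells of at most $s'$ operations that split at most a fraction $\varepsilon$ of the sets issued in the round.
\end{lemma}

\noindent{\bf Proof:} We first merge the cells into groups with nearly equal numbers of heavy operations. Put $t=\lfloor H/(4ds)\rfloor$. For $m\ge m_0=8dsK$ we have $t\ge m/(8dsK)\ge1$. Sort the cells by nonincreasing number of heavy operations and deal them cyclically into $t$ \emph{groups}. By telescoping, the numbers of heavy operations in two groups differ by at most $s$. So every group has at least $H/t-s$ heavy operations. It has at most $s\lceil m/t\rceil\le s_1=8ds^2K$ operations in all. Note that
\begin{equation}\label{room}
s+d\le2ds\le H/(2t).
\end{equation}

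A group is \emph{live} while it has at least $d$ heavy operations, and \emph{dead} afterwards. All groups start live. During the round some groups are given a parent. The round lasts as long as there is a live group without a parent. A move $(A_i,b)$ with $b$ in the group $P$ is answered as follows.

\smallskip
A) If $P$ is live, take $d-1$ heavy operations of $P\setminus\{b\}$.

B) If $P$ is dead and has a live child, take $d-1$ heavy operations of this child.

C) Otherwise choose a live group without a parent, make it a child of $P$, and take $d-1$ of its heavy operations.
\smallskip

This gives (a). The round is finite because every move decreases $\sum_b\delta(b)$.

Only dead groups have children, and a group never has two live children at once. At the end of the round every live group has a parent, so at least $t/2$ groups are dead. By (\ref{room}), each of them has lost at least $H/t-s-d\ge H/(2t)$ heavy operations. This gives (b).

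A group has at most one parent, and that parent was already dead while the group was still live. So the parent relation has no cycles and defines a rooted forest. A group acquires a child only at a move that names one of its operations, so it has at most $hs_1$ children. Every set issued in the round lies in one group or in the union of a group and one child. In the latter case charge the set to the forest edge between them.

Divide the edges into $K$ classes by the depth of the child modulo $K$, and delete the class with the least total charge. The sets charged to it are at most a fraction $1/K$ of those issued. Each remaining tree has at most $K$ levels, and so at most $(hs_1+1)^K$ groups. Merge each tree into one cell. This gives (c) with $s'=s_1(hs_1+1)^K$. $\bigtriangleup$

\medskip
We can now prove the main result.

\begin{thm}\label{lower}
Let $d\ge3$, let $\lambda\ge2/d$ be rational, and let $\eta>0$. There are arbitrarily large $m$ and $n=\lambda m$ with the following property. For every deterministic myopic algorithm with look-ahead $p$, some instance of $D_d$ with these $n$ and $m$ satisfies
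$$C^*_{\max}\le(1+\eta)\max\{n,m\},\qquad C_{\max}\ge(\rho_d(\lambda)-\eta)\max\{n,m\}-p.$$
The same holds, with $p=0$, for every deterministic priority algorithm as defined in Section 1. If $\lambda=1$, the precedence graph of the instance is $d$-regular.
\end{thm}

\noindent{\bf Proof:} Write $d\lambda=r+\theta$, where $r\ge2$ is an integer and $0\le\theta<1$, and put $h=r+1$. By (\ref{arg}), $F(m,n)=c_r(rm-n)$. Also $F(1,\lambda)>0$, since $\lambda<h/d\le r$. Choose $\varepsilon=1/K$ so that
$$2h^2\varepsilon\le\min\{\eta,\ F(1,\lambda)\}.$$
Choose an integer $g\ge2hK$ for which $\lambda g$, and hence $\theta g$, is an integer. Let $m$ be a large multiple of $g$. Divide $V_2$ into initial cells of $g$ operations. In each of them give $\theta g$ operations in-degree $r+1$ and the others in-degree $r$. Cells will only be merged, so the in-degrees in a cell $P$ will always sum to $d\lambda|P|$.

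\smallskip
{\it The strategy.} The adversary plays phases $j=h,h-1,\ldots,2$. In phase $j$ it plays rounds of Lemma \ref{round} at level $j$, merging cells after each round, until fewer than $\varepsilon m$ operations are heavy. By (b), a phase has at most $1+\log_{4/3}K$ rounds. So the number of rounds is bounded independently of $m$. It follows that all cells stay below a size $s^*$ that does not depend on $m$ or on the moves, and that the lemma applies to every round if $m$ is large enough. Merging never splits a set. By (c), the final cells therefore split at most $\varepsilon n$ of the sets issued in the phases.

\smallskip
{\it The state after phase 2.} The following count holds for any sequence of moves. Let $N_i$ be the current number of $b$ with $\delta(b)\ge i$, so that $N_1\ge\ldots\ge N_h$. By (a), a move in phase $j$ decreases $N_j+\ldots+N_h$ by at least $d-1$, and decreases $N_1+\ldots+N_{j-1}$ by at most 1. For $1\le j\le r$, let $\sigma_j$ be the value of $N_1+\ldots+N_j$ at the end of phase $j+1$.

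Initially $N_1=\ldots=N_r=m$ and $N_h=\theta m$. Phase $h$ thus has at most $\theta m/(d-1)$ moves, and
$$\sigma_r\ge rm-\frac{\theta m}{d-1}=\frac d{d-1}(rm-n).$$
Let $2\le j\le r$, and take the values $N_i$ at the start of phase $j$. Then $N_j\le\sigma_j/j$ and $N_{j+1}+\ldots+N_h\le h\varepsilon m$. The phase has at most $(N_j+h\varepsilon m)/(d-1)$ moves, so
$$\sigma_{j-1}\ge\sigma_j-N_j-\frac{N_j+h\varepsilon m}{d-1}\ge\Bigl(1-\frac d{j(d-1)}\Bigr)\sigma_j-h\varepsilon m.$$
These factors lie in $[0,1]$, and their product over $2\le j\le r$ is $c_r$. Hence
\begin{equation}\label{sigma}
\sigma_1\ge c_r\sigma_r-h^2\varepsilon m\ge\frac d{d-1}F(m,n)-h^2\varepsilon m.
\end{equation}
Let $e$ be the number of unopened operations at the end of phase 2. At that moment $de=N_1+\ldots+N_h$, so $\sigma_1\le de\le\sigma_1+h\varepsilon m$. With (\ref{sigma}) this gives
\begin{equation}\label{gap}
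n-e+\sigma_1\ge n+F(m,n)-2h^2\varepsilon m\ge(\rho_d(\lambda)-\eta)\max\{n,m\}.
\end{equation}
It also gives $de\ge F(1,\lambda)m/2$. So for large $m$ we have $e\ge h$, and at least $h$ operations are unopened throughout the phases.

\smallskip
{\it Completing the graph.} List the operations of $V_2$ cell by cell, writing each $b$ exactly $\delta(b)$ times in a row. The list has length $de$. Since $e\ge h$, it can be cut into segments, each of length $du$ for some integer $u$ with $h\le u<2h$. Deal each segment cyclically into $u$ sets. An operation occupies at most $h\le u$ consecutive places, so every set receives $d$ different operations. Assign these $e$ sets to the unopened operations. We obtain an instance of $D_d$ with the prescribed in-degrees. For $\lambda=1$ all of them equal $d$.

A new set is split only if its segment meets two cells. There are at most $m/g$ such segments, so at most $2hm/g\le\varepsilon m$ new sets are split. The in-degrees in a cell $P$ sum to $d\lambda|P|$, so $P$ contains at most $\lambda|P|$ sets. For large $m$, Lemma \ref{cells} gives
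$$C^*_{\max}\le\max\{n,m\}+\varepsilon(n+m)+s^*\le(1+\eta)\max\{n,m\}.$$

It remains to obtain the moves from the algorithm.

\smallskip
{\it Myopic algorithms.} If the algorithm names $A_i$, make the move $(A_i,b)$ with any $b$ of positive residual degree. If it names $b$, make the move $(A_i,b)$ with the least unopened index $i$. In both cases show it $i$ and $S_i$. These are the correct responses for the completed instance. The algorithm is deterministic, so its run on that instance begins with the same $n-e$ steps.

An operation not opened in these steps has position greater than $n-e-p$ on $M_1$. Exactly $\sigma_1$ operations of $V_2$ have such a predecessor. Hence $C_{\max}\ge n-e-p+\sigma_1$, and (\ref{gap}) applies.

\smallskip
{\it Priority algorithms.} At the start of a step, call a pair $(b,T)$ \emph{admissible} if $b$ has not been received and $T$ consists of the open predecessors of $b$ together with any $\delta(b)$ unopened operations. Give the algorithm the first admissible pair $(b,T)$ in its order. Then make the moves $(A_i,b)$ for the unopened $A_i\in T$, one after another. Phase 2 may end in the middle of such a step. In that case, when completing the graph, assign the $\delta(b)$ new sets that contain $b$ to the $\delta(b)$ members of $T$ that are still unopened.

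Every pair given to the algorithm is an item of the completed instance. At the start of each of these steps, every item of that instance not yet received was admissible. So the run on the completed instance begins with the same steps.

Let $b$ be the operation received in the last of these steps. Each of the $n-e$ opened operations precedes $b$ or an operation received before $b$. So $b$ starts no earlier than time $n-e$. None of the $\sigma_1$ operations of positive residual degree was received before $b$. Hence $C_{\max}\ge n-e+\sigma_1$, and (\ref{gap}) applies again. $\bigtriangleup$

\medskip
Take $\lambda=1$ and let $\eta\to0$. By Theorems \ref{upper} and \ref{lower}, the worst-case ratio of $PD$ on $D_d$, with ties broken by index, is exactly $\rho_d$. No deterministic priority algorithm, and no deterministic myopic algorithm with look-ahead $o(n)$, has a smaller ratio. A look-ahead of $\alpha n$ lowers the ratio by at most $\alpha$. For a fixed rational $n/m=\lambda$, the best asymptotic ratio in the two classes, with look-ahead $o(n)$, is $\rho_d(\lambda)$, and $PD$ attains it.

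\section{Examples for arbitrary tie-breaking}

Theorem \ref{lower} does not cover a version of $PD$ that breaks ties at random or by inspecting the whole graph. We now give examples in which the choices that cause the loss are forced. For $d\ge4$ put
$$w_k=k(d-1)-1,\qquad \tau_d=1+\Bigl(1-\frac3d\Bigr)\prod_{k=2}^{d-2}\Bigl(1-\frac1{w_k}\Bigr).$$
For example, $\tau_4=6/5$.

Let $W=d\,w_2\cdots w_{d-2}$ and $m=t^2W$, where $t\ge2$. Arrange $V_2$ in a row and cut it into $t$ cells of $tW$ consecutive operations. Put $U_{d-2}=V_2$. For $k=d-2,\ldots,2$, cut $U_k$ into \emph{blocks} of $w_k$ consecutive elements. The first element of a block is a \emph{leader of rank $k$}, and the others are its \emph{followers}. Let $U_{k-1}$ be the set of these followers. By induction, the number of elements of $U_k$ in each cell is divisible by $d\,w_2\cdots w_k$. So every block lies in one cell, and $U_1$ can be cut into $d$-element sets that each lie in one cell.

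List the leaders as $b_1,\ldots,b_q$, by decreasing rank and from left to right within a rank. Let $b_{q+1}$ be the first element of $U_1$. The operation $b_{i+1}$ is never in the block of $b_i$. Indeed, either it leads the next block, or it lies in the first cell while $b_i$ lies in the last. The set $V_1$ consists of the following operations.

\smallskip
A) For each leader $b_i$ of rank $k$, create $k$ operations that precede $b_i$. Two of them also precede $b_{i+1}$. Fill the remaining $k(d-1)-2=w_k-1$ places in their successor sets with the followers of $b_i$, using each follower once.

B) For each of the $d$-element sets into which $U_1$ was cut, create three operations with that successor set.
\smallskip

Every operation of $V_1$ has $d$ successors. A leader of rank $k$ is a follower at $d-2-k$ higher ranks, so its in-degree is $(d-2-k)+k+2=d$. An element of $U_1$ has in-degree $(d-3)+3=d$. The only exceptions are $b_1$, of in-degree $d-2$, and $b_{q+1}$, of in-degree $d+2$. Counting arcs gives $n=m$.

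\begin{thm}\label{ties}
Fix $d\ge4$. These instances of $D_d$ satisfy $C^*_{\max}\le m+O(\sqrt m)$, and every execution of $PD$ on them gives $C^{PD}_{\max}\ge\tau_dm$. Both $\tau_d$ and $\rho_d$ are of the form $2-(\ln d+O(1))/d$.
\end{thm}

\noindent{\bf Proof:} A set is split only if it was created for the last leader $b_i$ of some rank in some cell and contains $b_{i+1}$. So at most $2dt$ sets are split. The in-degrees in a cell $P$ sum to at most $d|P|+2<d(|P|+1)$, so $P$ contains at most $|P|$ sets. Lemma \ref{cells} gives $C^*_{\max}\le m+2dt+tW=m+O(\sqrt m)$.

We show by induction that $PD$ chooses $b_1,\ldots,b_q$ in this order. Suppose it has chosen $b_1,\ldots,b_{i-1}$. Every predecessor of a leader was created for that leader or for an earlier one. So the scheduled operations of $V_1$ are exactly those created for $b_1,\ldots,b_{i-1}$. If $b_i$ has rank $k$, it has exactly $k$ unscheduled predecessors.

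Consider a later leader $b_l$, of rank $k'\le k$. Its unscheduled predecessors include its own $k'$ operations, two operations created for $b_{l-1}$, and one more for each rank strictly between $k'$ and $k$. This makes at least $k+1$. An element of $U_1$ has three unscheduled predecessors of type B) and one for each rank $2,\ldots,k-1$. This also makes $k+1$. Hence $b_i$ is the only possible choice in Step 1.

After $b_q$, the machine $M_1$ has been given $m-3|U_1|/d$ operations, and every element of $U_1$ still has an unscheduled predecessor. Since $|U_1|=m\prod_{k=2}^{d-2}(1-1/w_k)$, we obtain
$$C^{PD}_{\max}\ge m-\frac{3|U_1|}d+|U_1|=\tau_dm.$$

Finally, each of $\tau_d-1$ and $\rho_d-1$ is a product $\prod_i(1-a_i)$, where $a_i\in[0,1]$ and $a=\sum_ia_i=(\ln d+O(1))/d$. Such a product lies between $1-a$ and $1-a+a^2/2$, and $a^2=O(1/d)$. $\bigtriangleup$

\end{document}
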